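\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sd}{sd}
\newcommand{\G}{\mathcal{G}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bS}{\boldsymbol{\Sigma}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bt}{\mathbf{t}}

\begin{document}

\title[A Cheeger inequality for collections of graphs]{A sharp Cheeger inequality for collections of bi-stochastic graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

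\begin{abstract}
Consider $m$ bi-stochastic weighted graphs on the same $n$ vertices. Let $\phi$ be the least number such that some set of at most $n/2$ vertices has conductance at most $\phi$ in every graph, and let $\lambda$ be the largest spectral gap of a convex combination of the graphs. We prove that
$c \max\{\phi^2/m, \phi^3/\log n\} \le \lambda \le 2\phi$,
and that the lower bound is optimal, up to the constant, for every $m$ in the range $\phi \gtrsim n^{-1/2}$. We also determine how well such a set can be computed. For each fixed $\varepsilon$, if $\phi \le \varepsilon$, then a set with conductance $O(\sqrt{\varepsilon} + m \varepsilon)$ in every graph can be found in randomized polynomial time. Under the Small-Set Expansion Hypothesis, this guarantee is optimal up to an absolute constant for all fixed $m$ and $\varepsilon \le 1/m$.
\end{abstract}
\maketitle

\section{Introduction}

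\subsection{Introduction}
Cheeger's inequality says that a graph carries a slowly varying nonconstant function exactly when it has a cluster, that is, a set of vertices which few edges leave. Now suppose that we have several graphs
$$
\G = \{G_1,\ldots,G_m\}
$$
on one vertex set. Coifman, Marshall, and Steinerberger \cite{cms} call a function that varies slowly on all of them a common variable. They compute it by maximizing the spectral gap over convex combinations of the Laplacians, and they propose to use the result for clustering. We ask whether a common variable really yields a set which is a cluster in every one of the graphs.

For bi-stochastic graphs, the normalization used in the experiments of \cite{cms}, we show that it does, with a bound that holds however many graphs there are. The exponent in that bound is not Cheeger's.

\subsection{Motivating example}
Take a cycle with $n$ vertices and let $G_k$ consist of its $k$-th edge alone. Each proper nonempty set of vertices is cut by some edge, so it has conductance at least $1/n$ in some $G_k$. On the other hand, the unit vector proportional to $\cos(2\pi u/n)$ changes by $O(n^{-3/2})$ along each edge, so its energy is $O(n^{-3})$ in every $G_k$. On a single graph, a function of energy $n^{-3}$ has a level set of conductance $O(n^{-3/2})$. Here each graph has many such level sets, but every level set is spoiled by one of the graphs. The best common cluster is only as good as the \emph{cube} root of the energy.

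\subsection{Problem statement}
The example raises two questions.
\begin{itemize}
\item What is the sharp relation between the best common cluster and the minimax eigenvalue of \cite{cms}?
\item If a good common cluster exists, how good a cluster can be found in polynomial time, by spectral methods or otherwise?
\end{itemize}

\subsection{Related results}
For one graph, the inequality $\phi^2/2 \le \lambda \le 2\phi$ is classical \cite{alon,sj}. Applied to the average of $m$ graphs, it controls the average conductance of a set, and gives $\lambda \ge \phi^2/(2m^2)$ for the largest conductance. Froyland's dynamic Cheeger inequality \cite{froyland} for families of metrics also concerns an average. We are not aware of a better bound for general collections.

The closest results concern reweighted eigenvalues. For the fastest mixing Markov chain on a given graph, Olesker-Taylor and Zanetti \cite{oz} bound the optimal gap from below by a constant times $\psi^2/\log n$, where $\psi$ is the vertex expansion. Refinements and versions for directed graphs and hypergraphs appear in \cite{jpv,klt,ltw}. Each of these works treats a particular convex family of graphs and obtains the exponent $2$. Theorem \ref{thm1} applies to every family of bi-stochastic graphs, and in that generality the exponent is $3$.

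Simultaneous approximation of constraint satisfaction problems was studied by Bhangale, Kopparty, and Sachdeva \cite{bks}, and a nearly optimal algorithm for the simultaneous maximum cut of a constant number of graphs is given in \cite{bkkst}. For one graph, Raghavendra, Steurer, and Tulsiani \cite{rst} showed that Cheeger's guarantee is optimal under the Small-Set Expansion Hypothesis. Our hardness result starts from their theorem. Other borrowed ideas are credited where they are used.

\subsection{Preliminaries} \label{prelim}
Let $V$ be a set of $n \ge 2$ vertices. Throughout, a \emph{graph} $G$ is a symmetric nonnegative matrix $\mathbf{A} = (a_{uv})$ whose rows sum to $1$, and its Laplacian is $\bL_G = \bI - \mathbf{A}$. Loops affect none of the quantities below, so in constructions we only check that the rows sum to at most $1$. Graphs need not be connected. We number the eigenvalues of a Laplacian as $0 = \lambda_0 \le \lambda_1 \le \cdots \le \lambda_{n-1} \le 2$.

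For $f : V \to \mathbb{R}$, $p \in \{1,2\}$, and nonempty $S \subset V$, put
$$
\En_p^G(f) = \sum_{\{u,v\}} a_{uv} |f_u - f_v|^p, \qquad
\cut_G(S) = \sum_{u \in S,\, v \notin S} a_{uv}, \qquad
\phi_G(S) = \frac{\cut_G(S)}{|S|}.
$$
Thus $\En_2^G(f) = f^\top \bL_G f$, and $\phi_G(S)$ is the conductance of $S$. For $f \ge 0$ we have the coarea formulas
\begin{equation} \label{coarea}
\En_1^G(f) = \int_0^\infty \cut_G(\{f > \tau\})\, d\tau, \qquad \|f\|_1 = \int_0^\infty |\{f > \tau\}| \, d\tau.
\end{equation}

For a collection $\G = \{G_1,\ldots,G_m\}$ we abbreviate the index $G_k$ to $k$. The \emph{common conductance} is
$$
\phi_\G = \min_{0 < |S| \le n/2} \phi_\G(S), \qquad \text{where} \quad \phi_\G(S) = \max_k \phi_k(S).
$$
Let $X$ be the set of unit vectors in $\mathbb{R}^V$ with mean zero, let $T$ be the set of probability vectors in $\mathbb{R}^m$, and let $\bL_\bt = \sum_k t_k \bL_k$. The two sides of the minimax problem of \cite{cms} are
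$$
\lambda_\G = \max_{\bt \in T} \lambda_1(\bL_\bt)
\qquad \text{and} \qquad
s_\G = \min_{\bx \in X} \max_k \bx^\top \bL_k \bx.
$$
In \cite{cms} each $\bL_k$ is first divided by its own spectral gap; Remark \ref{norm} covers that convention. The letters $c$ and $C$ denote positive absolute constants.

\subsection{Main results}
Our first theorem compares both minimax quantities with the common conductance.

\begin{theorem}[Common Cheeger Inequality] \label{thm1}
Every collection $\G$ of $m$ bi-stochastic graphs on $n$ vertices satisfies
$$
c \max\left\{ \frac{\phi_\G^2}{m}, \frac{\phi_\G^3}{\log n} \right\} \le \lambda_\G \le s_\G \le 2 \phi_\G.
$$
\end{theorem}

The second term in the maximum does not involve $m$, and it can be read as an exchange of quantifiers. If each set of at most $n/2$ vertices has conductance at least $\phi$ in \emph{some} graph, then \emph{one} mixture of the graphs has spectral gap at least $c\phi^3/\log n$. Neither term can be improved.

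\begin{theorem}[Sharpness] \label{thm2}
For all integers $n \ge 64$, $m \ge 1$, and $1 \le r \le \sqrt{n}$, there is a collection $\G$ of $m$ bi-stochastic graphs on $n$ vertices with
$$
\frac{1}{100 r} \le \phi_\G \le \frac{1}{4r}
\qquad \text{and} \qquad
s_\G \le C \max\left\{ \frac{\phi_\G^2}{m}, \frac{\phi_\G^3}{\log n} \right\}.
$$
\end{theorem}

Theorem \ref{thm1} rests on the fact that a function can be rounded to a set without looking at the graph. By a level set of $\bx$ we mean a nonempty set $\{\bx > a\}$ or $\{\bx < a\}$ with at most $n/2$ elements.

\begin{theorem}[Rounding Without the Graph] \label{thm3}
Every $\bx \in X$ has a random level set $S$ and a deterministic level set $S'$, both defined from $\bx$ alone, such that every bi-stochastic graph $G$ on $V$ satisfies
$$
\E\, \phi_G(S)^2 \le 80\, \bx^\top \bL_G \bx
\qquad \text{and} \qquad
\phi_G(S')^3 \le 600 \log(2n)\, \bx^\top \bL_G \bx.
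$$
\end{theorem}

We turn to the second question. If $\phi_\G \le \varepsilon$, then Theorem \ref{thm3} turns an eigenvector of the average Laplacian into a set of common conductance $O(\sqrt{m\varepsilon})$. Although the inequality behind this guarantee is sharp, a different algorithm does better.

\begin{theorem}[Finding a Common Cluster] \label{thm4}
There is a randomized algorithm with the following property. Its input is $\varepsilon \in (0,1]$ and a collection $\G$ of $m$ bi-stochastic graphs for which some unknown set $S$ satisfies $0 < |S| \le n/2$ and $\phi_\G(S) \le \varepsilon$. With probability at least $2/3$, it returns a set $U$ with $0 < |U| \le n/2$ and
$$
\phi_\G(U) \le C \min\left\{ \sqrt{\varepsilon} + m \varepsilon, \ \sqrt{\varepsilon \log (n/|S|)} \right\}.
$$
Its running time is $(2m)^{O(\varepsilon^{-3/2})}$ times a fixed polynomial in the size of the input.
\end{theorem}

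For fixed $\varepsilon$ the running time is polynomial in both $m$ and $n$. The guarantee $O(\sqrt{\varepsilon})$ for one graph therefore persists for up to $\varepsilon^{-1/2}$ graphs, and for any number of graphs if the cluster contains a constant fraction of the vertices. For small clusters the term $m\varepsilon$ is needed, conditionally on the Small-Set Expansion Hypothesis of Raghavendra and Steurer \cite{rs}, which we recall in \S \ref{hard}.

\begin{theorem}[Optimality] \label{thm5}
Assume the Small-Set Expansion Hypothesis. For every fixed $m \ge 1$ and rational $0 < \varepsilon \le 1/m$, the following task is NP-hard under Turing reductions: given $m$ bi-stochastic graphs with $\phi_\G \le \varepsilon$, find a set $U$ with $0 < |U| \le n/2$ and $\phi_\G(U) \le c (\sqrt{\varepsilon} + m\varepsilon)$.
\end{theorem}

Theorems \ref{thm1}, \ref{thm3}, and \ref{thm4} are proved in \S \ref{proofs}. Theorems \ref{thm2} and \ref{thm5} come from the constructions in \S \ref{examples}.

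\subsection{Diffusion interpretation}
Suppose that heat may be diffused along any mixture of the graphs. The common conductance controls what can be achieved, from both sides.

\begin{corollary}
Let $\G$ be a collection of bi-stochastic graphs.
\begin{enumerate}[\indent 1)]
\item There is $\bt \in T$ such that $\|\exp(-\tau \bL_\bt) \bx\|_2 \le \exp(-c \tau \phi_\G^3/\log n)$ for all $\bx \in X$ and $\tau > 0$.
\item There is a set $S$ with $0 < |S| \le n/2$ such that, for every piecewise continuous schedule $\bt(\tau)$, the solution of $\dot h = -\bL_{\bt(\tau)} h$ with $h(0) = 1_S$ has at most a fraction $\tau \phi_\G$ of its mass outside $S$ at time $\tau$.
\end{enumerate}
\end{corollary}

The first part follows from Theorem \ref{thm1}. For the second, take $S$ optimal. Since $0 \le h \le 1$, mass leaves $S$ at rate at most $\max_k \cut_k(S)$.

\begin{remark}[Other normalizations] \label{norm}
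The sets in Theorem \ref{thm3} do not depend on the graphs, so the theorem applies under any weighting of them. For example, let the graphs be connected and let $\bx$ have score at most $s$ in the sense of \cite{cms}, meaning that $\bx^\top \bL_k \bx \le s \lambda_1(\bL_k)$ for all $k$. Then $\E \sum_k \phi_k(S)^2/\lambda_1(\bL_k) \le 80 m s$. Hence one level set of $\bx$ satisfies $\phi_k(S) \le \sqrt{80 m s \lambda_1(\bL_k)}$ for all $k$.
\end{remark}

\section{Proof of main results} \label{proofs}

We first prove a rounding lemma for nonnegative functions, from which Theorems \ref{thm3} and \ref{thm1} follow. The same lemma is then used twice in the proof of Theorem \ref{thm4}.

\subsection{Proof of Theorem \ref{thm3}}
For a nonzero function $f : V \to [0,\infty)$, let $S_\tau = \{f > \tau\}$ and $N(\tau) = |S_\tau|$. The quantity
$$
\Lambda_p(f) = \log \frac{4\, |\supp f| \, \|f\|_\infty^p}{\|f\|_p^p} \le \log (4 |\supp f|)
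$$
bounds the number of scales over which the mass of $f$ is spread.

\begin{lemma}[Regular thresholds] \label{round}
Let $f : V \to [0,\infty)$ be nonzero.
\begin{enumerate}[\indent (a)]
\item There is a random $\tau \in (0,\|f\|_\infty)$ such that every graph $G$ satisfies
$$
\E\, \phi_G(S_\tau)^2 \le 40\, \En_2^G(f)/\|f\|_2^2.
$$
\item For each $p \in \{1,2\}$ there is $\tau \in (0,\|f\|_\infty)$ such that every graph $G$ satisfies
$$
\phi_G(S_\tau)^{p+1} \le 300\, \Lambda_p(f)\, \En_p^G(f)/\|f\|_p^p.
$$
\end{enumerate}
\end{lemma}

We choose a threshold near which few values of $f$ lie, at all scales at once. Since degrees are bounded, a graph with many edges across such a threshold must have many long edges. The threshold is found by a rising sun argument, in the spirit of Bourgain's regular Bohr sets \cite{bourgain}.

\begin{proof}
Call $\tau \in (0,\|f\|_\infty)$ \emph{irregular} if there is $b > \tau$ with
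\begin{equation} \label{irreg}
N(\tau) - N(b) \ge 5\, \frac{b - \tau}{\tau} N(\tau),
\end{equation}
and let $R$ be the set of the remaining thresholds in $(0,\|f\|_\infty)$. We claim that
\begin{equation} \label{mass}
\int_R p \tau^{p-1} N(\tau)\, d\tau \ge \frac12 \|f\|_p^p \qquad \text{for } p \in \{1,2\}.
\end{equation}
Inequality \eqref{irreg} forces $b \le 6\tau/5$, and by lowering $b$ we may assume that $b$ is a value of $f$. The function $N$ is a right continuous step function, so the irregular thresholds form a finite union of intervals that are closed on the left.

Let $\tau_1$ be the least irregular threshold and $b_1$ a corresponding value of $f$. Let $\tau_2$ be the least irregular threshold in $[b_1,\infty)$, and continue in this way. We obtain finitely many disjoint intervals $[\tau_i,b_i)$ that cover the irregular thresholds. By \eqref{irreg},
\begin{align*}
\int_{\tau_i}^{b_i} p \tau^{p-1} N(\tau)\, d\tau
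&\le p\, b_i^{p-1} (b_i - \tau_i) N(\tau_i) \\
&\le \frac{12}{25} \tau_i^p \big(N(\tau_i) - N(b_i)\big)
\le \frac12 \sum_{u:\, \tau_i < f_u \le b_i} f_u^p.
\end{align*}
Summing over $i$ and using $\int_0^\infty p\tau^{p-1} N(\tau)\,d\tau = \|f\|_p^p$ proves \eqref{mass}.

Now fix $\tau \in R$ and a graph $G$, and write $\phi = \phi_G(S_\tau)$. For $u \in S_\tau$ let $d_u = \sum_{v \notin S_\tau} a_{uv}$. Then $d_u \le 1$ and $\sum_u d_u = \phi N(\tau)$. Since \eqref{irreg} fails for $b = \tau + h$,
$$
\sum_{u:\, f_u > \tau + h} d_u \ge N(\tau) \left( \phi - \frac{5h}{\tau} \right) \qquad \text{for all } h > 0.
$$
Multiply by $p h^{p-1}$ and integrate over $0 < h < \phi\tau/5$. This gives
\begin{equation} \label{long}
\sum_{u \in S_\tau,\, v \notin S_\tau} a_{uv} (f_u - f_v)^p
\ge \sum_{u \in S_\tau} d_u (f_u - \tau)^p
\ge \frac{\tau^p N(\tau)}{(p+1) 5^p}\, \phi_G(S_\tau)^{p+1}.
\end{equation}

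For (a), take $p = 1$ in \eqref{long}. The integral of the left side over all $\tau > 0$ is $\En_2^G(f)$, so
$$
\En_2^G(f) \ge \frac{1}{10} \int_R \tau N(\tau)\, \phi_G(S_\tau)^2\, d\tau.
$$
Choose $\tau \in R$ with density proportional to $\tau N(\tau)$. By \eqref{mass} the normalizing constant is at least $\|f\|_2^2/4$, and (a) follows.

For (b), define $\tau_0$ by $\tau_0^p = \|f\|_p^p/(4|\supp f|)$. Thresholds below $\tau_0$ contribute at most $\|f\|_p^p/4$ to \eqref{mass}, and the integral of $p/\tau$ over $[\tau_0,\|f\|_\infty]$ equals $\Lambda_p(f)$. Hence some $\tau \in R$ has
$$
\tau^p N(\tau) \ge \frac{\|f\|_p^p}{4 \Lambda_p(f)}.
$$
The left side of \eqref{long} is at most $\En_p^G(f)$, and $4(p+1)5^p \le 300$. This proves (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
Let $a$ be a median of $\bx$, and let $f$ be whichever of $(\bx - a)_+$ and $(a - \bx)_+$ has the larger $\ell^2$-norm. We call $f$ the \emph{larger half} of $\bx$. Its support has at most $n/2$ elements, and $\|f\|_2^2 \ge 1/2$ because $\bx$ has mean zero. Moreover, $\En_2^G(f) \le \bx^\top \bL_G \bx$ for every $G$. Apply both parts of Lemma \ref{round}, the second with $p = 2$.
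\end{proof}

\subsection{Proof of Theorem \ref{thm1}}
The bound involving $\log n$ needs care, because duality provides a vector-valued function. Projecting it to a line costs a factor $\log n$, and Theorem \ref{thm3} costs another. We show that only one of the two factors has to be paid, using a division into cases similar to the one in \cite{arv}.

\begin{proof}
The inequality $\lambda_\G \le s_\G$, observed in \cite{cms}, holds because an average is at most a maximum. If $|S| \le n/2$, then $1_S - |S|/n$ has mean zero and squared norm at least $|S|/2$, which gives $s_\G \le 2\phi_\G$.

Let $\bx \in X$ be an eigenvector for $\lambda_1(\frac1m \sum_k \bL_k)$. The random set of Theorem \ref{thm3} satisfies
$$
\phi_\G^2 \le \E \sum_{k=1}^m \phi_k(S)^2 \le 80 \sum_{k=1}^m \bx^\top \bL_k \bx \le 80\, m \lambda_\G.
$$

It remains to show that $\phi_\G^3 \le C \lambda_\G \log n$. Let $\bM$ range over the positive semi-definite matrices with $\bM \mathbf{1} = 0$ and $\tr \bM = 1$. By von Neumann's minimax theorem,
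$$
\lambda_\G = \max_{\bt \in T} \min_{\bM} \tr(\bL_\bt \bM) = \min_{\bM} \max_k \tr(\bL_k \bM).
$$
Take an optimal $\bM$ and write $n\bM$ as the Gram matrix of vectors $z_u$. Then
$$
\sum_u z_u = 0, \qquad \sum_u |z_u|^2 = n, \qquad \sum_{\{u,v\}} a^k_{uv} |z_u - z_v|^2 \le \lambda_\G n \quad \text{for all } k.
$$
The function $f_u = (|z_u| - 2)_+$ is supported on at most $n/4$ vertices, and $\En_2^k(f) \le \lambda_\G n$ for all $k$. If $\|f\|_2^2 \ge n/4$, then Lemma \ref{round}(b) gives $\phi_\G^3 \le 1200 \lambda_\G \log n$.

Suppose instead that $\|f\|_2^2 < n/4$. Let $y_u$ be the nearest point to $z_u$ in the ball of radius $2$, so that $|y_u - z_u| = f_u$ and $|y_u - y_v| \le |z_u - z_v|$. Write $\sd$ for the standard deviation of a scalar or vector-valued function at a uniformly random vertex. This is a seminorm, so $\sd(y) \ge \sd(z) - 1/2 = 1/2$.

Let $g$ be a standard Gaussian vector and let $h_u$ be the truncation of $\langle g, y_u \rangle$ to $[-8,8]$. The variable $\langle g, y_u\rangle$ has variance at most $4$, so truncation changes it by less than $1/4$ in $L^2$. Since $\E \sd(\langle g,y\rangle)^2 = \sd(y)^2$, we get $\E \sd(h)^2 \ge 1/16$. As $\sd(h)^2 \le 64$ always,
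$$
\Prob\big( \sd(h)^2 \ge 1/32 \big) \ge 2^{-11}.
$$
By the Gaussian tail bound and a union bound over pairs of vertices, the inequalities
$$
|h_u - h_v|^2 \le 28 \log n \, |y_u - y_v|^2 \qquad \text{for all } u,v
$$
hold except with probability $n^2 n^{-14} \le 2^{-12}$. Fix $g$ for which both events occur.

The larger half $f'$ of $h$ is supported on at most $n/2$ vertices and satisfies
$$
\|f'\|_2^2 \ge n/64, \qquad \|f'\|_\infty \le 16, \qquad \En_2^k(f') \le 28 \lambda_\G\, n \log n \quad \text{for all } k.
$$
In particular $\Lambda_2(f') \le C$, and Lemma \ref{round}(b) gives $\phi_\G^3 \le C \lambda_\G \log n$.
\end{proof}

\subsection{Proof of Theorem \ref{thm4}}
We solve a semidefinite relaxation and meet one of three situations. The cluster may lie near a subspace of small dimension, which can be searched as in \cite{abs}; a linear program then repairs the approximate answer, as in \cite{al}. The relaxation may have a solution with an uneven diagonal, which can be rounded directly. Otherwise, it has a solution spread over many dimensions, and Gaussian rounding is concentrated enough to succeed in all graphs at once. The use of weak correlations to obtain concentration follows \cite{rt,bkkst}.

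\begin{proof}
We may assume that $\varepsilon$ is below a small absolute constant, since every set has conductance at most $1$. The algorithm generates candidate sets and returns the best one, so we may also assume that it knows $\sigma = |S|$. As usual, we treat eigendecompositions and Gaussian samples as exact; inverse polynomial errors only change the constants. Put
$$
\delta = \sqrt{\varepsilon}, \qquad \eta = \frac{\delta^3}{3200 \log(10m)}.
$$
Let $\mathcal{F}$ be the convex set of matrices $\bM \succeq 0$ with $\tr \bM = 1$ such that, for all $u$ and $k$,
$$
\bM_{uu} \le 1/\sigma, \qquad \tr(\bL_k \bM) \le \varepsilon, \qquad \En_1^k(\diag \bM) \le \varepsilon.
$$
It contains $\bx\bx^\top$ for $\bx = 1_S/\sqrt{\sigma}$. The matrix $\frac{1 - \varepsilon/2}{n} \mathbf{1}\mathbf{1}^\top + \frac{\varepsilon}{2n} \bI$ is strictly feasible.

Consider the zero-sum game with payoff
$$
P(\bM,\bY) = \tr\big((\bI - \bY)\bM\big) + \eta \tr \bY, \qquad \bM \in \mathcal{F}, \quad 0 \preceq \bY \preceq \bI.
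$$
Given $\bM$, let $\bS$ be obtained by replacing each eigenvalue $\mu$ of $\bM$ with $\min(\mu,\eta)$. Then $\min_\bY P(\bM,\bY) = \tr \bS$. The payoff is affine in each variable, so semidefinite programming finds nearly optimal strategies in polynomial time. We therefore obtain either a matrix $\bY$ with $P(\bM,\bY) \le 1/100$ for all $\bM \in \mathcal{F}$, or a matrix $\bM \in \mathcal{F}$ with $\tr \bS \ge 1/200$.

\smallskip
\emph{Case 1: we obtain $\bY$.} Let $W$ be the span of the eigenvectors of $\bY$ with eigenvalue at least $1/2$. The bound $P(\bx\bx^\top,\bY) \le 1/100$ gives $\dim W \le 1/\eta$ and $\operatorname{dist}(\bx,W)^2 \le 1/50$. We enumerate a $(1/20)$-net of the unit ball of $W$, which takes $2^{O(1/\eta)}$ steps. One of its points $w$ has $\|w - \bx\|_2 \le 1/5$. For this point, the set $A = \{w > 1/(2\sqrt{\sigma})\}$ differs from $S$ in at most $4\sigma/25 \le \sigma/6$ vertices.

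By linear programming, find $h \in [0,1]^V$ with
$$
\|h - 1_A\|_1 \le \sigma/6 \qquad \text{and} \qquad \En_1^k(h) \le \varepsilon \sigma \quad \text{for all } k.
$$
The program is feasible because $1_S$ is a solution, and every solution has $\|h - 1_S\|_1 \le \sigma/3$. It follows that $(h - 1/2)_+$ and $(1/2 - h)_+$ both have $\ell^1$-norm at least $\sigma/6$, and that the first is supported on at most $2\sigma$ vertices. Let $f$ be the one with the smaller support. Then $|\supp f| \le \min(n/2, 2\sigma)$, so $\Lambda_1(f) \le C$. Lemma \ref{round}(b) with $p = 1$ gives a set $U = \{f > \tau\}$ with $\phi_\G(U) \le C\sqrt{\varepsilon}$.

\smallskip
\emph{Case 2: we obtain $\bM$, and $f = (\diag \bM - 2/n)_+$ has $\|f\|_1 \ge 1/400$.} The support of $f$ has at most $n/2$ elements, and $\En_1^k(f) \le 400 \varepsilon \|f\|_1$ for all $k$. By \eqref{coarea}, some set $U = \{f > \tau\}$ satisfies $\sum_k \phi_k(U) \le 400 m \varepsilon$. Also $\|f\|_\infty \le 1/\sigma$, so $\Lambda_1(f) \le \log(800 n/\sigma)$. By Lemma \ref{round}(b), some set of the same form has common conductance at most $C\sqrt{\varepsilon \log(n/\sigma)}$.

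\smallskip
\emph{Case 3: we obtain $\bM$, and $\|f\|_1 < 1/400$ for the same $f$.} Since $\bS \preceq \bM$, we have $\tr(\bL_k \bS) \le \varepsilon$ and
$$
\sum_u \min(n \bS_{uu}, 2) \ge n \tr \bS - n \|f\|_1 \ge n/400.
$$
Thus at least $n/1600$ vertices have $n\bS_{uu} \ge 1/800$. Sample a centered Gaussian vector $g$ with covariance $800 n \bS$. At least $n/1600$ of its coordinates have variance at least $1$. Define
$$
U = \{g > 1\}, \qquad B = \{1 < g < 1 + \delta\}, \qquad h_u = \min\big(1, (g_u - 1)_+/\delta\big).
$$
An edge leaving $U$ either starts in $B$ or joins a vertex with $h = 1$ to a vertex with $h = 0$. Therefore
\begin{equation} \label{cutU}
\cut_k(U) \le |B| + \En_2^k(h) \qquad \text{for all } k.
\end{equation}
By Lemma \ref{ramp} below, $\E |B| \le \delta n$, so $|B| \le 10 \delta n$ with probability at least $9/10$. By the same lemma and the Cauchy--Schwarz inequality,
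$$
\E\, \En_2^k(h) \le \E\, \En_1^k(h) \le \sum_{\{u,v\}} a_{uv}^k \sqrt{\E (g_u - g_v)^2} \le \sqrt{\frac n2} \sqrt{800 n \varepsilon} = 20 \delta n.
$$

Recall that a $K$-Lipschitz function of a standard Gaussian vector has variance at most $K^2$, and exceeds its mean by $a$ with probability at most $\exp(-a^2/2K^2)$. Write $g = (800 n \bS)^{1/2} g_0$ with $g_0$ standard. Since $\bS \preceq \eta \bI$ and $\bL_k \preceq 2\bI$, the function $\En_2^k(h)^{1/2}$ of $g_0$ has Lipschitz constant at most $40\sqrt{n\eta}/\delta$. Taking $a = \sqrt{\delta n}$ gives
$$
\Prob\big( \En_2^k(h) > 30 \delta n \big) \le \exp\left( -\frac{\delta^3}{3200 \eta} \right) = \frac{1}{10m}.
$$
So with probability at least $4/5$, we have $|B| \le 10\delta n$ and the right side of \eqref{cutU} is at most $40 \delta n$ for every $k$.

Finally, the mean of $\frac1n \sum_u h_u$ lies between a positive absolute constant and $1/2$, and its variance is at most $800\eta/\delta^2 \le \delta$. It differs from $|U|/n$ by at most $|B|/n$. As $\delta$ is small, Chebyshev's inequality shows that with probability at least $2/3$ we have $cn \le |U| \le 2n/3$ in addition to the previous bounds. The smaller of $U$ and its complement then has common conductance at most $C\sqrt{\varepsilon}$.

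\smallskip
Each case produces a candidate with the required bound. The only step that is not polynomial is the enumeration in Case 1, and $2^{O(1/\eta)} = (2m)^{O(\varepsilon^{-3/2})}$.
\end{proof}

\section{Extremal examples} \label{examples}

Both constructions use layers of geometrically increasing size, with different graphs responsible for different layers. A function can spread its mass evenly over all the layers, whereas a union of layers is dominated by its largest ones.

\subsection{A ladder of cliques}
\begin{proof}[Proof of Theorem \ref{thm2}]
Let $\ell = \lfloor \log_2(n/4r) \rfloor$ and $J = r\ell$. The assumptions give $\ell \ge 1$ and $\ell \ge c \log n$. For $0 \le j < J$, let $V_j$ be a layer of $w_j = 2^{\lfloor j/r \rfloor}$ vertices. These layers use at most $r 2^\ell \le n/4$ vertices. The remaining $w_J \ge 3n/4$ vertices form the layer $V_J$.

In every graph, each pair of vertices inside $V_j$ is joined with weight $1/(2w_j)$. In the graph $G_k$ with $k \equiv j \pmod m$, each vertex of $V_j$ is also joined to each vertex of $V_{j+1}$ with weight $1/(4w_{j+1})$. These edges have total weight $w_j/4$, and all degrees are at most $1$.

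The union of the first $r$ layers shows that $\phi_\G \le 1/(4r)$. For the lower bound, let $0 < |S| \le n/2$, and call a layer \emph{full} if more than $3/4$ of it lies in $S$. The last layer is not full. If at least half of $S$ lies in layers that are not full, then the edges inside those layers give $\phi_\G(S) \ge 1/16$. Otherwise, let $V_j$ be the last full layer. Then
$$
|S| \le 2 \sum_{i \le j} w_i \le 4 r w_j.
$$
The edges from $S \cap V_j$ to $V_{j+1} \setminus S$ belong to one graph and have total weight at least $\frac34 \cdot \frac14 \cdot \frac{w_j}{4}$. Hence $\phi_\G(S) \ge 3/(256 r) \ge 1/(100r)$.

To bound $s_\G$, let $f$ take the value $2^{-j/2r} - 2^{-\ell/2}$ on $V_j$. Each layer with $j \le J/2$ contributes at least $\frac12 (1 - 2^{-1/4})^2$ to $\|f\|_2^2$, so $\|f\|_2^2 \ge cJ$. Since $f$ vanishes on $V_J$, subtracting its mean preserves at least $3/4$ of its squared norm. The edges between $V_j$ and $V_{j+1}$ contribute at most
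$$
\frac{w_j}{4}\, 2^{-j/r} \big(1 - 2^{-1/2r}\big)^2 \le \frac{1}{r^2}
$$
to the energy, and each graph contains at most $\lceil J/m \rceil$ such groups of edges. Therefore
$$
s_\G \le \frac{C \lceil J/m \rceil}{r^2 J} \le \frac{C}{r^2 m} + \frac{C}{r^3 \ell},
$$
which is the required bound.
\end{proof}

\subsection{Layers of a small-set expander} \label{hard}
The Small-Set Expansion Hypothesis \cite{rs} asserts that for every $\beta > 0$ there is $\mu > 0$ for which the following problem is NP-hard: given a regular graph, decide whether some set of density $\mu$ has conductance at most $\beta$, or all such sets have conductance at least $1 - \beta$.

We use the main theorem of \cite{rst}; see also \cite{wapl} for its formulation with regular graphs. Let $\xi, \xi'$ be standard Gaussian variables with correlation $1 - \beta/2$. Define $\Phi_\beta(\mu) = \Prob(\xi' \le t \mid \xi > t)$, where $\Prob(\xi > t) = \mu$. Under the hypothesis, for every integer $q \ge 2$, every $\beta > 0$ below an absolute constant, and every $\gamma > 0$, it is NP-hard to distinguish the following two cases for a graph $H$ on $N$ vertices.
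\begin{itemize}
\item \emph{Yes:} the vertices can be partitioned into $q$ sets of size $N/q$, each with conductance at most $2\beta$.
\item \emph{No:} every set $Z$ of density $\mu$ has $\phi_H(Z) \ge \Phi_\beta(\mu) - \gamma/\mu$.
\end{itemize}
We take $\beta$ to be a small constant multiple of $\varepsilon$, so that the parts in the Yes case have conductance at most $\varepsilon/4$. By Lemma \ref{profile} below, there is an absolute constant $c_0 > 0$ such that in the No case
\begin{equation} \label{no}
\phi_H(Z) \ge c_0 \min\left\{1, \sqrt{\varepsilon \log(1/\mu)}\right\} - \frac{\gamma}{\mu} \qquad \text{whenever } 0 < \mu = \frac{|Z|}{N} \le \frac12.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm5}]
It suffices to treat the guarantees $c\sqrt{\varepsilon}$ and $cm\varepsilon$ separately, and the second only for $m \ge 2$. In each case we call the supposed algorithm repeatedly to grow a set $Z \subset V(H)$, starting from the empty set. On a Yes instance the process ends after at most $N$ calls with a set that violates \eqref{no}. We accept if such a set is found and reject otherwise, which distinguishes the two cases.

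\smallskip
\emph{The guarantee $c\sqrt{\varepsilon}$.} This part is the result of \cite{rst} for one graph, combined with a standard peeling argument. Take $q = 2$ and $\gamma = c\sqrt{\varepsilon}$. While $|Z| \le N/10$, run the algorithm on $m$ copies of the graph induced by $H$ on the complement of $Z$, and add its output to $Z$. On a Yes instance, what remains of one of the two parts meets the promise. At the end, $N/10 < |Z| \le 11N/20$ and $\cut_H(Z) \le c\sqrt{\varepsilon} N$. For small $c$, either $Z$ or its complement violates \eqref{no}.

\smallskip
\emph{The guarantee $cm\varepsilon$: construction.} Choose an integer $K \ge 4$ with $\varepsilon \log(K/2) \ge 1$, and put
$$
q = K^m, \qquad \zeta = \frac{\varepsilon}{4q}, \qquad \gamma = \frac{c_0 \zeta}{2}.
$$
While $|Z| \le \zeta N$, form the layers
$$
V_j = (V(H) \setminus Z) \times \{1,\ldots,K^j\}, \qquad 1 \le j \le m-1,
$$
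and a further set $\Omega$ with three times as many vertices as all the layers together. When a vertex is joined to $\Omega$, the stated weight is divided evenly among the vertices of $\Omega$. For $j < m$, the graph $G_j$ joins each vertex of $V_j$ to $\Omega$ with weight $m\varepsilon/4$. The graph $G_m$ joins
\begin{itemize}
\item each pair in $\Omega$ with weight $1/(2|\Omega|)$,
\item $(u,a)$ and $(u,b)$ in $V_j$ with weight $1/(2K^j)$,
\item $(u,a)$ and $(v,a)$ in $V_j$ with weight $H_{uv}/2$,
\item $(u,a)$ and $\Omega$ with weight $\sum_{v \in Z} H_{uv}/2$.
\end{itemize}
All degrees are at most $1$, and there are $O(N)$ vertices for fixed $m$ and $\varepsilon$.

\smallskip
\emph{The promise holds on Yes instances.} Let $P_j$ be a union of $q/K^j$ parts of the partition, and let $S$ meet $V_j$ in $(P_j \setminus Z) \times \{1,\ldots,K^j\}$ and avoid $\Omega$. Since $K^j |Z| \le \varepsilon N/4$, we have $3N/4 \le |S \cap V_j| \le N$. Hence $|S| \ge \frac34 (m-1) N$, and
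$$
\cut_j(S) \le \frac{m \varepsilon N}{4} \quad (j < m), \qquad
\cut_m(S) = \frac12 \sum_j K^j \cut_H(P_j \setminus Z) \le \frac{(m-1)\varepsilon N}{4}.
$$
Thus $\phi_\G(S) \le \varepsilon$.

\smallskip
\emph{Decoding the output.} Let $U'$ be the output, so that $\phi_\G(U') \le \alpha$, where $\alpha = cm\varepsilon \le c$. The set $U'$ covers at most $2/3$ of $\Omega$, so the edges inside $\Omega$ give $|U' \cap \Omega| \le 6\alpha |U'|$. For small $c$, the set $U = U' \setminus \Omega$ therefore satisfies
$$
\phi_\G(U) \le \frac{7\alpha}{1 - 6\alpha} \le 8\alpha.
$$
The graph $G_j$ now shows that $|U \cap V_j| \le 32 c |U|$.

Let $p_j(u)$ be the fraction of the $K^j$ copies of $u$ in $V_j$ that belong to $U$, with $p_j = 0$ on $Z$. The graph $G_m$ shows that
\begin{equation} \label{decode}
\sum_j K^j \left( \En_1^H(p_j) + \sum_u p_j(u)\big(1 - p_j(u)\big) \right) \le 2 \cut_m(U) \le 16 \alpha |U|.
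\end{equation}
By \eqref{coarea}, we can find $\tau \in [1/4,1/2]$ such that the sets $U_j = \{p_j > \tau\}$ satisfy the first of the inequalities
$$
\sum_j K^j \cut_H(U_j) \le 64 \alpha |U|, \qquad
\sum_j K^j |U_j| \ge \frac{|U|}{2}, \qquad
K^j |U_j| \le 128 c |U|.
$$
The second follows from \eqref{decode} for small $c$, because $p \le 2p(1-p)$ when $p \le 1/2$. The third holds because $p_j > 1/4$ on $U_j$.

Let $i$ be the largest index with $|U_i| > N/K$, or $i = 0$ if there is none. If $i \ge 1$ and $c$ is small, then
$$
\sum_{j \le i} K^j |U_j| \le 2K^{i-1} N + K^i |U_i| \le 3 K^i |U_i| \le \frac{|U|}{4}.
$$
In either case $\sum_{j > i} K^j |U_j| \ge |U|/4$. Consequently some $j > i$ has
$$
0 < |U_j| \le N/K \qquad \text{and} \qquad \phi_H(U_j) \le 256 c.
$$
This set is disjoint from $Z$, and we add it to $Z$.

When the process stops, $Z$ has density between $\zeta$ and $2/K$. It is a disjoint union of sets of conductance at most $256c$, so $\phi_H(Z) \le 256c$. On the other hand, \eqref{no} would give $\phi_H(Z) \ge c_0/2$. For small $c$ the set $Z$ violates \eqref{no}, as required.
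\end{proof}

\section{Technical lemmas}

We record the two elementary Gaussian estimates used above. The first holds whatever the variances are, which is the reason for rounding at the level $1$ rather than $0$.

\begin{lemma} \label{ramp}
Let $\delta > 0$ and $\chi(y) = \min(1,(y-1)_+/\delta)$. If $\xi$ and $\xi'$ are centered and jointly Gaussian, then
$$
\Prob(1 < \xi < 1 + \delta) \le \delta
\qquad \text{and} \qquad
\E |\chi(\xi) - \chi(\xi')| \le \sqrt{\E(\xi - \xi')^2}.
$$
\end{lemma}

\begin{proof}
Let $g$ be a standard Gaussian variable with density $\varphi$. For $s > 0$ and $y \ge 1$ we have $1/s \le y/s$, so
\begin{equation} \label{dens}
\E \big[ (1 + |g|)\, 1_{\{1 < sg < 1+\delta\}} \big] \le \delta \sup_{z > 0} z(1+z)\varphi(z) \le \delta.
\end{equation}
This also holds for $s = 0$, and it proves the first claim. For the second, let $\Delta = \xi' - \xi$ and $\rho^2 = \E \Delta^2$. Then
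$$
|\chi(\xi') - \chi(\xi)| = \frac1\delta \int_0^1 |\Delta| \, 1_{\{1 < \xi + t\Delta < 1 + \delta\}}\, dt.
$$
Fix $t$ for which $\xi + t\Delta$ is not identically zero, and write $\xi + t\Delta = sg$. Gaussian regression gives $\E[\,|\Delta| \mid g\,] \le \rho(1 + |g|)$. By \eqref{dens}, the integrand has expectation at most $\rho\delta$.
\end{proof}

\begin{lemma} \label{profile}
If $0 < \beta \le 1$ and $0 < \mu \le 1/2$, then
$$
\Phi_\beta(\mu) \ge c \min\left\{1, \sqrt{\beta \log(1/\mu)}\right\}.
$$
\end{lemma}

\begin{proof}
Here $t \ge 0$. The standard estimates for Gaussian tails show that $\mu$ is comparable to $\varphi(t)/(1+t)$, and hence that $(1+t)^2 \ge c\log(1/\mu)$. Let $h = \min\{\sqrt{\beta}, 1/(1+t)\}$. Given $\xi > t$, the event $\xi \le t + h$ has probability at least $c(1+t)h$. Write $\xi' = (1 - \beta/2)\xi + s g$, where $g$ is an independent standard Gaussian variable and $s^2 \ge \beta/2$. On that event, $\xi' \le t$ whenever $g \le -\sqrt{2}$. Thus $\Phi_\beta(\mu) \ge c(1+t)h$.
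\end{proof}

\section{Comments and remarks}

\subsection{Extension to multiple clusters}
Let $\bar\bL$ be the average of the $m$ Laplacians and let $r \le n$. By a theorem of Lee, Oveis Gharan, and Trevisan \cite{lot}, there are $r$ nonzero functions with disjoint supports whose Rayleigh quotients for $\bar\bL$ are at most $Cr^6 \lambda_{r-1}(\bar\bL)$. Applying Lemma \ref{round}(a) to their absolute values gives disjoint nonempty sets $S_1,\ldots,S_r$ with
$$
\phi_\G(S_i) \le C r^3 \sqrt{m\, \lambda_{r-1}(\bar\bL)} \qquad \text{for all } i.
$$
For one graph, the optimal dependence on $r$ was recently obtained by Li \cite{li}. We have not determined it for collections.

\subsection{Other norms}
It is suggested in \cite{cms} that the maximum over the graphs could be replaced by an $\ell^p$-norm. By Theorem \ref{thm3}, every $\bx \in X$ has a level set $S$ such that, for all $p \ge 1$,
$$
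\left( \frac1m \sum_k \phi_k(S)^p \right)^{1/p} \le m^{(1/2 - 1/p)_+} \left( \frac{80}{m} \sum_k \bx^\top \bL_k \bx \right)^{1/2}.
$$
The power of $m$ is optimal. Indeed, in Theorem \ref{thm2} with $n$ large, the left side is at least $m^{-1/p}\phi_\G$ for every set of at most $n/2$ vertices, while one function has energy at most $C\phi_\G^2/m$ in every graph. So Cheeger's inequality holds with a constant independent of $m$ and $n$ exactly when $p \le 2$.

\subsection{Summary and discussion}
For bi-stochastic graphs, the minimax eigenvalue and the common conductance control each other. The relation is quadratic with a loss of $m$ until $m$ reaches about $\phi_\G^{-1}\log n$, and further graphs cost nothing after that. Under the Small-Set Expansion Hypothesis, the best polynomial time guarantee for fixed $m$ and $\varepsilon \le 1/m$ follows a different law, namely $\sqrt{\varepsilon} + m\varepsilon$.

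Two questions about Theorem \ref{thm4} remain open. We do not know whether its guarantee can be reached in time polynomial in $1/\varepsilon$ as well. We also do not know whether the bound $\sqrt{\varepsilon\log(n/|S|)}$ is optimal for all sizes of the cluster.

\end{document}
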